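\documentclass[11pt]{article}
\usepackage[margin=1.05in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\DeclareMathOperator{\Tr}{Tr}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle#1|}
\newcommand{\ox}{\otimes}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\Hmin}{H_{\min}}
\newcommand{\ep}{\epsilon}
\newcommand{\la}{\lambda}
\newcommand{\ph}{\varphi}
\newcommand{\seeapp}{\noindent\textbf{Proof:} See Appendix.\medskip}

\title{Decoupling by a constant number of projective measurements}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The decoupling proof of the quantum channel coding theorem uses a Haar random projective measurement. We show that, at an arbitrarily small cost in rate, the measurement can be drawn from an explicit list whose length does not depend on the number of qubits. For all $\gamma,\ep>0$ there is a constant $s$ such that, for all $x\le n$, some list of $2^s$ polynomial-size circuits on $n$ qubits works for every finite-dimensional state with $\Hmin(A|E)\ge n-(1-\gamma)x+s$. After a random circuit from the list is applied and $x$ qubits are measured, the outcome and all the remaining qubits are, on average, $\ep$-close to being maximally mixed and independent of $E$. Nothing is discarded. Haar measure achieves $\gamma=0$. At constant error we come within $O(\log n\log\log n)$ of its entropy threshold using $O(\log n\log\log n)$ random bits. The measurements give lists of quantum codes that work, with channel-dependent decoders, for all channels above the entropy threshold. For fixed $\gamma$ and small fixed $\ep$, the common randomness needed to select a code is optimal up to an additive constant.
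\end{abstract}

\section{Background and notation}\label{sec:intro}

A sender can transmit quantum information whenever she can make her reference system independent of the channel's environment. Hayden, Horodecki, Winter and Yard~\cite{HHWY} achieve the coherent information by performing a Haar random projective measurement on the reference, the operation that also underlies state merging~\cite{HOW}. They observe that their ensemble consumes infinitely many random bits, and propose unitary 2-designs as a finite substitute. For one known channel a good sample can simply be fixed. The merit of the Haar ensemble, however, is that it works for \emph{every} state of sufficient conditional entropy. We ask how small an ensemble with this property can be, and show that its size can be independent of the number $n$ of qubits if an arbitrarily small fraction of the rate is given up.

The published substitutes for Haar measure that we know of, including exact and approximate 2-designs and random circuits~\cite{ADHW,DBWR,SDTR,BF}, need $\Omega(n)$ random bits at nontrivial rates. Berta, Fawzi, Scholz and Szehr~\cite{BFSS} proved, for the partial trace, that spectral (second moment) arguments cannot do better, and asked whether any construction can. The quantum-to-classical extractors of Berta, Fawzi and Wehner~\cite{BFW} also have seeds at least as long as their outputs. Constant seeds are known to exist, by net arguments, when there is no quantum side information~\cite{FHS,BFSS}. For classical sources, short seeds are known to work against quantum side information~\cite{DPVR,CW}, but there the seed must grow logarithmically with the missing entropy~\cite{NZ}.

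Our main concern is the projective measurement of~\cite{HHWY}, in which no qubit is traced out. It leaves no place to dispose of residual correlations: the measurement fails if the environment can predict even the parity of the outcome. We remove these correlations in about $\log n$ rounds, each of which needs fresh randomness. The main new step is a measurement that manufactures this randomness, producing a string that is longer than its seed and independent of everything else, including its own other outcomes. The second is a duality argument showing that a measurement which looks random to the purifying system removes as much correlation with the environment as it can. From classical extractor theory we borrow block-source composition~\cite{NZ,BT}, expander steps seeded from the source~\cite{GW,RVW}, and recursion on a shrinking register~\cite{Indyk,FHS}.

In Section~\ref{sec:fraction} we decouple a small fraction of the qubits. Section~\ref{sec:lower} contains the duality argument, and Section~\ref{sec:renew} renews the seed and proves the main theorem. Section~\ref{sec:channels} applies it to channels. In Section~\ref{sec:final} we show that Clifford circuits cannot replace ours and list what remains open.

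\medskip
All spaces are finite dimensional and $\log\equiv\log_2$. Superscripts label systems, and omitted superscripts have been traced out. A \emph{state} is a positive operator of trace at most one. We write $\pi^A$ for the maximally mixed state and $\tau_A=\Tr_A/|A|$. If $A$ consists of $n$ qubits, its \emph{deficiency} given $E$ is defined by the dual semidefinite programs
\begin{equation}\label{eq:def}
2^{\Delta(A|E)_\rho}=\min\{\Tr\sigma:\rho^{AE}\le\pi^A\ox\sigma^E\}
=\max\{\Tr\rho^{AE}M: M\ge0,\ \tau_AM\le1\}.
\end{equation}
Thus the conditional min-entropy~\cite{KRS} is $\Hmin(A|E)=n-\Delta(A|E)$. We call $2n-\Delta(A|E)$ the \emph{extractable entropy}, or just the entropy, of $A$ given $E$. The deficiency does not increase under channels on $E$. It is unchanged by unitaries on $A$, even those depending on a classical part of $E$. The first program also gives
\begin{equation}\label{eq:chain}
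\Delta(A|E)\le\Delta(A|A'E)\le\Delta(AA'|E).
\end{equation}
We write $\Delta^\ep(A|E)_\rho\le D$ if some state within $\ep$ of $\rho^{AE}$ has deficiency at most $D$. Distances between states are in trace norm.

A \emph{shape} $(x,r,d)$ of size $n=x+r+d$ divides $A$ into registers $X$, $R$, $G$ of $x$, $r$, $d$ qubits. The channel $\mathcal T$ measures $X$ in the standard basis, keeps $R$ and discards $G$. A \emph{decoupler} of this shape for deficiency $D$, with \emph{seed} $s$ and \emph{error} $\ep$, is a family of unitaries $U_j$ on $A$, $j\in\{0,1\}^s$, such that
\begin{equation}\label{eq:dec}
\bE_j\big\|\mathcal T(U_j\rho^{AE}U_j^\dagger)-\pi^{XR}\ox\rho^E\big\|_1\le\ep
\end{equation}
for every $E$ and every state with $\Delta(A|E)_\rho\le D$. We also say that it works \emph{for entropy} $2n-D$, or that it has \emph{slack} $\ell=x+2d-D$. In terms of slack, the hypothesis reads $\Hmin(A|E)\ge r-d+\ell$. A family is \emph{explicit} if $\sum_j\ket j\!\bra j\ox U_j$ has a uniformly generated circuit of size polynomial in $n+s$, with any workspace returned to $\ket0$.

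\begin{theorem}[Decoupling with a constant seed]\label{thm:main}
For $0<\gamma,\ep\le\frac14$ there is an integer
\[
s=O\Big(\log\frac1\gamma\cdot\log\frac{\log(1/\gamma)}{\ep}\Big)
\]
with the following property. For every shape $(x,r,d)$ there is an explicit family of $2^s$ unitaries satisfying \eqref{eq:dec} for all states with
\[
\Hmin(A|E)_\rho\ \ge\ r-d+\gamma(x+2d)+s .
\]
\end{theorem}

The case $d=0$ derandomizes the one-shot decoupling theorem of~\cite{HHWY}. For $r=d=0$ it gives a constant number of orthonormal bases in which the entire $n$-bit outcome is private on average, whenever $\Hmin(A|E)\ge\gamma n+s$. The cases $x=0$ and $r=0$ are the settings of~\cite{BFSS} and~\cite{BFW}. Taking $\gamma=1/(4n)$ makes both seed and slack $O(\log n\log\log n)$ at constant error. The benchmark is the following form of the 2-design theorem, whose threshold $r-d$ is optimal up to smoothing terms~\cite{DBWR}.

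\begin{lemma}[Two-designs]\label{lem:design}
For every integer $\la\ge1$, each shape of size $n$ has an explicit decoupler with slack $2\la$, seed $5n+\la$ and error $3\cdot2^{-\la}$.
\end{lemma}
\seeapp

We use a few conventions throughout. The letter $\la$ is a positive integer, and an error $O(2^{-\la})$ is reduced to $2^{-\la}$ by adding a constant to $\la$. Seeds may be padded with unused bits and are kept in classical registers $J$, so that the left side of \eqref{eq:dec} is a distance between states on $XREJ$. Measurement outcomes may control later unitaries, since the measurements can be deferred. A decoupler remains one, for the same deficiency, if part of its output is measured or discarded. If only $\Delta^{\ep'}\le D$ is known, its error grows by at most $2\ep'$. Every family below is explicit, because it is a product of polynomially many explicit factors.

Finally, we need two kinds of expander. There are constants $n_0,b_0$ such that for every integer $u\ge1$:
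\begin{itemize}
\item[(Q)] If $n_0$ divides $n$, there is an explicit family of $2^{b_0u}$ unitaries $W_y$ on $n$ qubits with $\|\bE_yW_yQW_y^\dagger\|_2\le2^{-u}\|Q\|_2$ for all traceless $Q$.
\item[(P)] If $n$ is even, there is an explicit family of $2^{b_0u}$ permutations $P_y$ of $\{0,1\}^n$ whose average matrix has norm at most $2^{-u}$ on the vectors of sum zero.
\end{itemize}
These are powers of the quantum expanders of~\cite[Theorem 2]{BST}, with degree chosen to be a power of two, and of the Margulis--Gabber--Galil expanders~\cite[Section 8]{HLW}.

\section{Decoupling a small fraction of the qubits}\label{sec:fraction}

In this section most of the system is discarded, and the number of decoupled qubits is far from optimal.

\begin{theorem}[A constant fraction]\label{thm:fraction}
For each $0<\delta\le1$ there are $c,C>0$ such that, if $n\ge C\la$ and $m\le cn$, there is a decoupler of shape $(0,m,n-m)$ for entropy $\delta n$ with seed $C\la$ and error $2^{-\la}$.
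\end{theorem}

The first ingredient has a seed proportional to its output, however large the input is.

\begin{lemma}[Short outputs]\label{lem:short}
For every sufficiently large integer constant $b$, all $m\ge1$ and all $n\ge bm/2$, there is a decoupler of shape $(0,m,n-m)$ for entropy $bm$ with seed $bm$ and error $2^{-m}$.
\end{lemma}
\seeapp

The second finds a small subsystem that holds its share of the entropy.

\begin{lemma}[Splitting]\label{lem:split}
Let $k\le2n$, $i\ge1$ and $2^{-i}k\ge40\la$. There is a family of unitaries with seed $9i\la$, followed by a division $A=A_0A_1$ in which $A_1$ has $\lfloor2^{-i}n\rfloor$ qubits, with the following property. If $A$ has entropy at least $k$ given $E$, the resulting state on $A_1EJ$ is within $i2^{-\la}$ of one in which $A_1$ has entropy at least $2^{-i}k-20\la$ given $EJ$.
\end{lemma}
\seeapp

If $A_1$ has $n_1$ qubits, \eqref{eq:chain} shows that $A_0$ has entropy at least $k-2n_1$ given $A_1EJ$. So $A_0$ can supply a seed for $A_1$.

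\begin{lemma}[Composition]\label{lem:compose}
Suppose that a splitting for entropy $k$, with seed $s_0$ and error $\ep_0$, gives $n_1$ qubits of entropy $k_1$. Let $\mathcal F$ be a decoupler on $A_0$ for entropy $k-2n_1$ with $x$ output qubits, all measured, seed $s$ and error $\ep_1$. Let $\mathcal G$ be a decoupler on $A_1$ for entropy $k_1$ with seed at most $s+x$ and error $\ep_2$. Then there is a decoupler on $A$ for entropy $k$ with both outputs, seed $s_0+s$ and error $2\ep_0+\ep_1+\ep_2$.
\end{lemma}
\begin{proof}
Split with seed $J_0$, and apply $\mathcal F$ with seed $J$ to get an outcome $Y$. The state on $JYA_1EJ_0$ is within $\ep_1$ of $\pi^{JY}\ox\rho^{A_1EJ_0}$. Now apply $\mathcal G$ with seed $JY$. On the latter state this produces, within $2\ep_0+\ep_2$, a maximally mixed output in tensor product with $\pi^{JY}\ox\rho^E\ox\pi^{J_0}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fraction}]
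Constants may depend on $\delta$. Put $\nu=n/\la$, which we may take to be large, and fix $\vartheta=2^{-i_0}\in(\delta/16,\delta/8]$. We iterate Lemma~\ref{lem:compose} in two ways.

\emph{First, seed $O(\la)$ suffices for an output of $\la\log^4\nu$ qubits.} Let $\la_a=\la+a$. At stage $a=0,1,\dots$ we have a seed of length $s_a$ and a register of $\lfloor\vartheta^an\rfloor$ qubits with entropy $k_a=\vartheta^a\delta n-40\la_a$. Spend $9i_0\la_a$ bits on Lemma~\ref{lem:split} with parameters $i_0,\la_a$. Its register $A_1$ has entropy $\vartheta k_a-20\la_a\ge k_{a+1}$. With the other $s_a'$ bits, apply Lemma~\ref{lem:short} to $A_0$ and measure its $\lfloor s_a'/b\rfloor$ output qubits. This is $\mathcal F$. The later stages form $\mathcal G$, whose seed has length
\[
s_{a+1}=s_a'+\lfloor s_a'/b\rfloor .
\]
There is a constant $C'$ such that $s_a\ge C'\la_a$ implies $(1+\frac1{2b})s_a\le s_{a+1}\le2s_a$ and $\lfloor s'_a/b\rfloor\ge\la_a$. Taking $s_0=2bC'\la$ maintains this condition by induction. At the first stage with $s_a\ge2b\la\log^4\nu$, apply Lemma~\ref{lem:short} to the whole register and stop.

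There are $O(\log\log\nu)$ stages. Hence $\vartheta^an\ge\la\nu/(\log\nu)^{O(1)}$ throughout, while $s_a$ and $\la_a$ are $O(\la\log^4\nu)$. For large $\nu$, therefore, $\vartheta k_a\ge40\la_a$ and $A_0$ has entropy at least $k_a-2\vartheta^{a+1}n\ge\vartheta^a\delta n/4\ge s_a$, as the two lemmas require. The total error is $\sum_aO(2^{-\la_a})=O(2^{-\la})$.

\emph{Second, seed $O(\la\log^3\nu)$ suffices for an output of $\Omega(n)$ qubits.} Let $\la'=\la+\lceil\log\nu\rceil$, $m_1=2b\la'$ and $m_{a+1}=\lfloor(1+1/b)m_a\rfloor$. Let $h=O(\log\nu)$ be the last index with $m_h\le\delta^2n/(96b^2)$. Then $m_h=\Omega(n)$ and $\sum_{a\le h}m_a\le3bm_h$.

For $a=h,\dots,2$ in turn, split a block off what remains of $A$. Use Lemma~\ref{lem:split} with $k=\delta n/2$, parameter $\la'$, and the largest $i$ such that $2^{-i}k\ge2bm_a$. Block $a$ has entropy at least $bm_a$ and at most $8bm_a/\delta$ qubits. The blocks contain at most $\delta n/4$ qubits altogether, so the remainder always has entropy at least $\delta n/2$ given $E$, the seeds and the blocks already removed.

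Apply Lemma~\ref{lem:short} with output $m_1$ to the final remainder. For $a=2,\dots,h$, apply Lemma~\ref{lem:compose}, taking for $\mathcal F$ the decoupler built so far with its output measured, and for $\mathcal G$ Lemma~\ref{lem:short} on block $a$ with output $m_a$. Enough seed is available, since by induction $bm_a\le bm_1+m_1+\dots+m_{a-1}$. The last output, of $m_h$ qubits, is left unmeasured. Each $i$ is $O(\log\nu)$, so the seed is $O(\la'\log^2\nu)$ and the error is $O(2^{-\la'}\log^2\nu)=O(2^{-\la})$.

To finish, split $A$ once with $i=i_0$. Both parts have entropy at least $\delta/2$ per qubit in the sense required by Lemma~\ref{lem:compose}. Take the first construction as $\mathcal F$ and the second as $\mathcal G$, both with $\delta/2$ in place of $\delta$. For large $\nu$ the output of the first is longer than the seed of the second.
\end{proof}

\section{Lowering the deficiency}\label{sec:lower}

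One can hope to remove one bit of deficiency for each measured qubit, and two for each discarded qubit. A decoupler achieves this, because it also works against the system that purifies $AE$.

\begin{lemma}[Duality]\label{lem:dual}
Take a decoupler of shape $(0,m,n-m)$ for entropy $k$ with error $2^{-4\la-8}$, and write $A=OA'$, where $O$ is its output. Apply its unitaries to a state with $\Delta(A|E)\le D$, where $D\ge k+2m$. Then, with $\ep=2^{-\la}$,
\begin{align}
\Delta^{\ep}(A'|OEJ)&\le D-m+12\la&&\text{after $O$ is measured,}\label{eq:meas}\\
\Delta^{\ep}(A'|EJ)&\le D-2m+12\la&&\text{after $O$ is discarded.}\label{eq:disc}
\end{align}
\end{lemma}
\seeapp

Applying this to Theorem~\ref{thm:fraction} for entropy $\delta n/2$ gives the step that we shall repeat.

\begin{lemma}[One step]\label{lem:step}
For each $0<\delta\le1$ there are $0<c\le\delta/4$ and $C$ as follows. If $n\ge C\la$ and $O$ consists of $m\le cn$ qubits of $A=OA'$, there is a family with seed $C\la$ such that, on all states with $\Delta(A|E)\le D$:
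\begin{itemize}
\item[(i)] if $D\le(2-\delta)n$, the state on $OEJ$ is within $2^{-\la}$ of $\pi^O\ox\rho^E\ox\pi^J$;
\item[(ii)] if $D\ge\delta n$, then \eqref{eq:meas} and \eqref{eq:disc} hold.
\end{itemize}
\end{lemma}

Suppose we want a decoupler of shape $(x,r,d)$ with slack $\ell$, so that $D=x+2d-\ell$. We may apply one step and assign $O$ to $R$ if (i) applies, to $G$ if (ii) applies, or to $X$ if both apply. It then suffices to apply to $A'$ a decoupler with slack $\ell-12\la$, for the shape whose corresponding entry is smaller by $m$. Indeed, let its side information be $EJ$, together with $O$ unless $O$ was discarded. By \eqref{eq:chain}, \eqref{eq:disc} or \eqref{eq:meas} respectively, its output is decoupled from this side information, and (i) takes care of $O$. The step adds $C\la$ to the seed and $3\cdot2^{-\la}$ to the error.

\begin{lemma}[Reduction of the size]\label{lem:reduce}
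There is a constant $C_0$ with the following property. Let $h\ge1$, $\ell\ge C_0h\la$ and $n\le2^h\ell$. For every shape of size $n$ there is a shape of size less than $6\ell$ such that a decoupler of the second shape with slack $\ell/2$ yields one of the first with slack $\ell$. The seed grows by at most $C_0h\la$ and the error by at most $C_0h2^{-\la}$.
\end{lemma}
\begin{proof}
While the current size $n$ is at least $6\ell$, apply a step with $\delta=1/6$ and $m=\lfloor cn\rfloor$, assigning $O$ to the largest of the three registers. There are $O(h)$ steps, so for large $C_0$ the slack stays between $\ell/2$ and $n/6$, and $n\ge C\la$. Each step is allowed: if $x\ge n/3$ then $n/6\le D\le5n/3$; if $r\ge n/3$ then $D\le4n/3$; and if $d\ge n/3$ then $D\ge n/2$.
\end{proof}

Let $\nu=n/\la\ge2$. Use this lemma with $h=\lceil\log\nu\rceil$, with $\la+h$ in place of $\la$, and with $\ell=\max(C_0,4)\,h(\la+h)$, and finish with Lemma~\ref{lem:design}. We find that
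\begin{equation}\label{eq:long}
\text{every shape has a decoupler with seed and slack $O(\la\log^2\nu)$ and error $2^{-\la}$.}
\end{equation}

\section{Measurements that renew their seed}\label{sec:renew}

The seed in \eqref{eq:long} grows with $n$, so we must draw it from the state. The strings of Section~\ref{sec:fraction} will not do, because they may be correlated with qubits that were discarded there and now have to be measured. When $\Hmin$ is positive, the following lemma gives a string that is independent of all the other outcomes. We fix $b$ large enough for both this lemma and Lemma~\ref{lem:short}.

\begin{lemma}[A private part of a complete measurement]\label{lem:private}
Let $m\ge1$ and $n\ge bm$. There is a family of unitaries on $n$ qubits, with seed $bm$, such that the following holds whenever $\Hmin(A|E)\ge bm$. If all qubits are measured, with $Y$ the first $m$ outcomes and $Z$ the others, then
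\[
\|\rho^{YZEJ}-\pi^Y\ox\rho^{ZEJ}\|_1\le2^{-m}.
\]
\end{lemma}
\seeapp

Here $Y$ is shorter than the seed, and the seed cannot be recycled because $Z$ depends on it. We gain by using one seed on many blocks simultaneously.

\begin{lemma}[Renewal]\label{lem:renew}
There are $\eta_0,C>0$ such that for $n\ge C\la$ there is a family of unitaries on $n$ qubits, with seed $C\la$, that has the following property. Measuring all qubits gives strings $Y$ and $Z$, where $Y$ has at least $\la\log^3(n/\la)$ bits, and
\[
\|\rho^{YZEJ}-\pi^Y\ox\rho^{ZEJ}\|_1\le2^{-\la}\qquad\text{whenever }\Delta(A|E)\le\eta_0n.
\]
\end{lemma}
\begin{proof}
Let $\nu=n/\la$ and $\eta_0=1/(40b)$. For a large integer constant $C'$, put
\[
n_a=\lfloor2^{-a}n\rfloor,\qquad D_a=\eta_02^{-a}n,\qquad m_a=2^aC'\la,\qquad\la_a=\la+a.
\]
Before round $a$ there is an unmeasured register $A_a$ of $n_a$ qubits and a string $Y_a$ of $2bm_a$ bits. The system $E_a$ contains $E$ and all other classical data. We maintain that, up to the error accumulated so far, the joint state is $\pi^{Y_a}\ox\omega^{A_aE_a}$ with $\Delta(A_a|E_a)_\omega\le D_a$. Initially $Y_0=J$. We stop at the first $a\ge1$ for which $Y_a$ is long enough. Until then $n_a=\Omega(\la\nu/\log^3\nu)$, whereas $m_a$ and $\la_a$ are $O(\la\log^3\nu)$. For large $\nu$ they are thus smaller than any fixed multiple of $n_a$.

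In round $a$, cut $Y_a$ into halves $Y'$ and $Y''$. Set aside $4b$ blocks of $\lceil2D_a\rceil$ qubits, at most $n_a/4$ qubits in all. By \eqref{eq:chain}, each block has $\Hmin\ge D_a\ge bm_a$ given $E_a$ and all the other qubits. Apply Lemma~\ref{lem:private} to every block with the same seed $Y'$, and let $Y_{a+1}$ consist of the $4b$ private strings. It has $4bm_a=2bm_{a+1}$ bits.

Let $\omega'$ be the resulting state, and let $\mathcal P_i$ be the channel that replaces the $i$th private string by an independent uniform one. From the point of view of block $i$, the operations on the other blocks form a channel on its side information and seed. Hence $\|\mathcal P_i\omega'-\omega'\|_1\le2^{-m_a}$. The triangle inequality and contractivity give
\[
\|\mathcal P_1\cdots\mathcal P_{4b}\,\omega'-\omega'\|_1\le4b\,2^{-m_a}.
\]
Up to this error, $Y_{a+1}$ and $Y''$ are uniform and independent of everything else. The unmeasured qubits still have deficiency at most $D_a$ given all the other registers.

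Now apply Lemma~\ref{lem:step}(ii) repeatedly, with $\delta=\eta_0/2$, parameter $\la_a$ and $m=\lfloor cn_a/2\rfloor$, measuring $O$ each time, until the bound on the deficiency is at most $D_a/2=D_{a+1}$. Each step lowers the bound by $m-12\la_a\ge m/2$. So there are $O(1)$ steps, and they measure at most $D_a+m\le n_a/4$ qubits. The register therefore has between $n_a/2$ and $n_a$ qubits throughout, and the hypotheses of the lemma hold. The steps use $O(\la_a)$ seed bits, which $Y''$ supplies if $C'$ is large. Finally measure further qubits until $n_{a+1}$ remain. By \eqref{eq:chain} this restores the invariant.

The error of round $a$ is $O(2^{-\la_a})$, so the total is $O(2^{-\la})$. After the last round, measure the remaining register and let $Y=Y_a$. The state is then close to $\pi^Y$ in tensor product with some state on $ZEJ$. Replacing that state by the true marginal at most doubles the error.
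\end{proof}

\begin{theorem}[Linear slack]\label{thm:linear}
There is a constant $C$ such that every shape of size $n\ge C\la$ has a decoupler with slack $n/12$, seed $C\la$ and error $2^{-\la}$.
\end{theorem}
\begin{proof}
We first treat the shapes $(x,n-x,0)$ with $x\ge n/40$, for deficiency $\eta n$, where $\eta$ is a small constant.

Use Theorem~\ref{thm:fraction} with $\delta=1$ and seed $J_1$ to write $A=OA'$, with $O$ decoupled from $EJ_1$. Here $O$ has $m=\lfloor cn\rfloor$ qubits and we may assume $c\le1/100$. Put $\eta=\eta_0c/2$. Then $\Delta(O|A'EJ_1)\le\eta n\le\eta_0m$, so Lemma~\ref{lem:renew} applies to $O$ with side information $A'EJ_1$. Call its seed $J_2$ and its outcomes $Y,Z$, and write $J=J_1J_2$. We have
\begin{align}
\|\rho^{YA'ZEJ}-\pi^Y\ox\rho^{A'ZEJ}\|_1&\le2^{-\la},\label{eq:Y}\\
\|\rho^{ZEJ}-\pi^Z\ox\rho^E\ox\pi^J\|_1&\le2^{-\la}.\label{eq:Z}
\end{align}
The first bound is Lemma~\ref{lem:renew}. The second holds because $O$ was decoupled from $EJ_1$ and was then measured in an orthonormal basis determined by $J_2$.

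By \eqref{eq:chain} and data processing, $\Delta(A'|ZEJ)\le\eta n$. For the shape $(x-m,n-x,0)$ this leaves slack $x-m-\eta n\ge n/200$. If $n/\la$ is large, this exceeds the slack in \eqref{eq:long}, and $Y$ is longer than the seed there. Apply that decoupler to $A'$ with seed $Y$. By \eqref{eq:Y}, its output and $Y$ are jointly maximally mixed and independent of $ZEJ$, up to $2\cdot2^{-\la}$. Together with \eqref{eq:Z}, this proves \eqref{eq:dec} with error $3\cdot2^{-\la}$.

Now take any shape, and let $D=x+2d-n/12$. If $D<-\la-1$, then $\Tr\rho\le2^D$ and any unitary works. Otherwise use Lemma~\ref{lem:step} with $\delta=\eta/40$ and $m=\lfloor cn/60\rfloor$, where $c$ now denotes the constant of that lemma and $n$ the original size. While $D\ge\delta n$, apply a step and assign $O$ to the larger of $X$ and $G$.

There are $O(1)$ steps, so the slack stays above $n/16$. Also $D$ stays at least $-\la-1$, and hence $x+2d\ge n/20$ throughout. The current size $n'$ thus satisfies $n'\ge x+d\ge n/40$, and $\max(x,d)\ge n/60$. It follows that $m\le cn'$ and $m\le\max(x,d)$. Before each step $\delta n'\le D\le(2-\frac1{16})n'$, so the steps are allowed.

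At the end $D<\delta n\le\eta n'$ and $x+d\ge n'/40$. The first part of the proof supplies a decoupler of shape $(x+d,r,0)$ for this deficiency, and we discard $d$ of its outcomes.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $t=x+2d$. We first reduce the size to $O(t+\la)$, by a step modelled on~\cite{GW,RVW}. If $n$ is not already that small, write $A=A_1A_2$, where the number of qubits in $A_1$ is a multiple of $n_0$, and $A_2$ has between $C_1(t+\la)$ and $C_1(t+\la)+n_0$ qubits for a large constant $C_1$. The states in question have $\Delta(A_2|A_1E)\le t$. So Theorem~\ref{thm:fraction} with $\delta=1$ decouples $b_0u$ qubits of $A_2$ from $A_1EJ$, where $u=t+\la$. Controlled on their value $y$, apply the unitary $W_y$ of (Q) to $A_1$.

On average over the seed, the state on $A_1E$ is now within $2^{-\la}$ of $\bE_yW_y\rho^{A_1E}W_y^\dagger$. By (Q) and the bounds \eqref{eq:holder} in the Appendix,
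\[
\big\|\bE_yW_y\rho^{A_1E}W_y^\dagger-\pi^{A_1}\ox\rho^E\big\|_1
\le|A_1|^{1/2}\,2^{-u}\,\|\tilde\rho^{A_1E}\|_2\le2^{-u+t/2}\le2^{-\la}.
\]
Since $A_2$ has at least $x+d$ qubits, we may assign all of $A_1$ to $R$. By \eqref{eq:chain} it remains to decouple $A_2$ from $A_1EJ$, with the same $x$, $d$ and slack. We may therefore assume that $n\le C_2(t+\la)$, at a cost of $O(\la)$ in seed and $2\cdot2^{-\la}$ in error.

For sufficiently large constants $C_3,C_4$, set
\[
h=\lceil\log(C_2/\gamma)\rceil,\qquad\la=\lceil\log(C_3h/\ep)\rceil,\qquad s=C_4h\la,\qquad\ell=\gamma t+s.
\]
Then $n\le2^h\ell$, and Lemma~\ref{lem:reduce} leaves a shape of size $n'<6\ell$ with slack $\ell/2\ge\max(n'/12,2\la)$. If $n'$ is large enough for Theorem~\ref{thm:linear}, we use that theorem. Otherwise $n'=O(\la)$ and we use Lemma~\ref{lem:design}. The total seed is $O(h\la)\le s$ and the total error is $O(h2^{-\la})\le\ep$.
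\end{proof}

\section{Application to channels}\label{sec:channels}

Fix a unit vector $\ket\ph^{AA'}$, where $A$ has $n$ qubits, and take $s$ and the unitaries $U_j$ from Theorem~\ref{thm:main} for the shape $(n-r,r,0)$. For $z\in\{0,1\}^{n-r}$, let $\ket{\Psi_{jz}}^{RA'}$ be the normalization of
\[
\ket{\psi_{jz}}=2^{(n-r)/2}\,\bra z^XU_j\ket\ph,
\]
chosen arbitrarily if this vector vanishes. These are the encodings of~\cite{HHWY} with our family in place of Haar measure. For a channel $\mathcal N^{A'\to B}$ with environment $E$, let $\ket\ph^{ABE}$ be the result of applying its Stinespring isometry to $\ket\ph$. Call the channel \emph{admissible} if $\ph^{AE}$ is within $\ep$ of a state with
\[
\Hmin(A|E)\ge r+\gamma(n-r)+s .
\]
No memoryless structure is assumed.

\begin{theorem}[Universal lists of codes]\label{thm:codes}
(a) For every admissible channel there are decoders, depending on the channel and on $(j,z)$, with which the encodings $\Psi_{jz}$ generate $r$ ebits with fidelity at least $1-6\ep$, averaged over uniform $(j,z)$.

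(b) Let $A'$ have $n$ qubits and let $\ph$ be maximally entangled. Then each of the $2^{n-r+s}$ encodings is maximally entangled with a $2^r$-dimensional subspace of $A'$. If $r\ge1$, $\ep<1/8$ and $r+\gamma(n-r)+s\le n$, then every list of such subspaces with the property in (a) has more than $\ep2^{n-r}$ members.
\end{theorem}
\begin{proof}
Since $X$ is classical, Theorem~\ref{thm:main} and admissibility give
\[
\bE_{j,z}\|\psi_{jz}^{RE}-\pi^R\ox\ph^E\|_1\le3\ep .
\]
Normalizing at most doubles each distance~\cite[Lemma 2.1]{HHWY}. A normalized encoding at distance $\ep'$ has a decoder of fidelity at least $1-\ep'$~\cite[Lemma 1.1]{HHWY}. This proves (a).

In (b), $\ph^A=\pi^A$ implies $\psi_{jz}^R=\pi^R$, which is the first claim. Suppose that a list has at most $\ep2^{n-r}$ members, so that their span $S$ has dimension at most $\ep2^n$. Consider the isometry that sends $\ket v$ to $\ket v^B\ket\bot^E$ for $v\perp S$, and to $\ket\bot^B\ket v^E$ for $v\in S$, where $\ket\bot$ is an additional orthogonal vector. Then $\ph^{AE}$ is the sum of a state of trace at most $\ep$ and a state bounded by $\pi^A\ox\ket\bot\!\bra\bot$. The channel is therefore admissible. It erases every code in the list, so no decoder achieves fidelity above $4^{-r}<1-6\ep$.
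\end{proof}

For fixed $\gamma$ and $\ep$, the common randomness needed in (b) is thus $n-r+O(1)$ bits, both as an upper and as a lower bound.

For $k$ uses of a memoryless channel, pad the reference system to a whole number of qubits and use $\ph^{\ox k}$. By asymptotic equipartition~\cite{TCR}, the smooth min-entropy is $kI_c-o(k)$, where $I_c=H(B)_\ph-H(E)_\ph$. Choosing $\gamma$ small, every rate below the coherent information is achieved with error at most $6\ep$ for large $k$, by a number of measurements that does not depend on $k$. The measurements depend only on the dimensions, the rate and the parameters $\gamma,\ep$.

\section{Final remarks}\label{sec:final}

We have shown that a fixed number of efficient projective measurements decouples all states whose entropy exceeds the Haar threshold by a small linear margin and a constant. For $d=0$, \eqref{eq:dec} is also the condition under which a measurement achieves state merging while distilling $r$ ebits~\cite{HOW}. The same list therefore serves the sender in state merging and in one-way entanglement distillation, for every state satisfying the hypothesis of Theorem~\ref{thm:main}.

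The Clifford group, which is suggested in~\cite{HHWY}, contains no such list. Suppose that $U_1,\dots,U_L$ are Clifford unitaries, $L\le n$ and $x+r\ge1$. Pull back the standard-basis observable of one output qubit through each $U_j$. This gives $L$ Pauli operators, which a Clifford change of basis carries onto at most $L$ qubits. Entangle those qubits maximally with $E$ and leave the others maximally mixed. The deficiency is at most $2L$, yet $E$ can predict the observable for every $j$, so the error is at least $1$. A Clifford decoupler for deficiency $D\le2n$ with error below $1$ thus has more than $D/2$ members.

Some questions remain open. We do not know whether a constant seed is compatible with slack $o(n)$. Our argument relies on the recursive structure of the circuits, and does not decide whether a constant number of independent Haar unitaries works against quantum side information, as asked in~\cite{BFSS}. Finally, the decoders in Theorem~\ref{thm:codes} come from Uhlmann's theorem, and we make no claim about their complexity.

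\appendix
\section*{Appendix}

We begin with two tools. For a state $\rho^{AE}$ with $\sigma=\rho^E$, restrict $E$ to the support of $\sigma$ and write $\tilde Q=\sigma^{-1/4}Q\sigma^{-1/4}$. Then
\begin{equation}\label{eq:holder}
\|Q^E\|_1\le\|\tilde Q^E\|_2,\qquad
\|Q^{AE}\|_1\le|A|^{1/2}\|\tilde Q^{AE}\|_2,\qquad
\|\tilde\rho\|_2^2\le2^{\Delta(A|E)}/|A| .
\end{equation}
The first two bounds are H\"older's inequality. The third is \eqref{eq:def} with $M=|A|\,\sigma^{-1/2}\rho\,\sigma^{-1/2}$.

Next, call $T^{AE}$ a \emph{$\mu$-test} if $0\le T\le1$ and $\tau_AT\le\mu$. Let $\beta$ be the largest value of $\Tr\rho T$ over $\mu$-tests. We claim that
\begin{equation}\label{eq:smooth}
\Delta^{2\sqrt\beta}(A|E)_\rho\le\log(1/\mu).
\end{equation}
To see this, let $\ket\psi$ purify $\rho$, and consider $f(\chi,M)=\|\psi-\chi\|^2+\bra\chi M\ket\chi$ for $\|\chi\|\le1$ and $M^{AE}\ge0$ with $\tau_AM\le\mu$. Both domains are compact and convex, and $f$ is convex in $\chi$ and affine in $M$. For fixed $M$, the choice $\chi=(1+M)^{-1}\psi$ gives $f=\bra\psi M(1+M)^{-1}\ket\psi\le\beta$, since $M(1+M)^{-1}$ is a $\mu$-test. By the minimax theorem, one $\chi$ has $f(\chi,M)\le\beta\le1$ for all $M$. Then $\|\psi-\chi\|^2\le\beta$, and $2^{\Delta(A|E)_\chi}\le1/\mu$ by \eqref{eq:def}. This proves \eqref{eq:smooth}.

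\begin{proof}[Proof of Lemma~\ref{lem:design}]
By~\cite[Theorem 3.3]{DBWR}, the Haar average of the distance in \eqref{eq:dec} is at most $2^{-(\Hmin(A|E)+H)/2}$. Here $H$ is the min-entropy of the input given the output in the Choi state of $\mathcal T$, which equals $d-r$. The proof uses only second moments, so it applies to any exact 2-design. There is an efficiently implementable exact 2-design with fewer than $2^{5n}$ elements~\cite{CLLW}. Reducing a $(5n+\la)$-bit integer modulo its size samples it within total variation distance $2^{-\la}$, which changes the average by at most $2\cdot2^{-\la}$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:short}]
Let $W$ be a random unitary on a register $A'$ of qubits, of dimension $N$. Suppose that $\|\bE\,W\ox\overline W-\Phi\|\le\kappa$, where $\Phi$ projects onto the maximally entangled vector; this is the view of a quantum expander taken in~\cite{AHL}. We show that every state $\omega^{A'E}$ satisfies
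\begin{equation}\label{eq:bias}
\bE\|\Tr_{A'}(W\omega)\|_1^2\le\kappa+2^{\Delta(A'|E)_\omega}/N^2 .
\end{equation}
Put $\ket I=\sum_e\ket e\ket e$ on two copies of $E$, and $\Omega=\bra I\tilde\omega\ox\overline{\tilde\omega}\ket I$. This is a positive operator on two copies of $A'$, and
\[
\Tr[(Q\ox\overline Q)\Omega]=\|\Tr_{A'}(Q\tilde\omega)\|_2^2
\]
for all $Q$. Taking $Q=1$ gives $\Tr\Omega=\Tr\omega\le1$. Since $\Phi=N^{-2}\sum_QQ\ox\overline Q$, summed over Pauli operators, we also get $\Tr\Phi\Omega=\|\tilde\omega\|_2^2/N$. Now \eqref{eq:bias} follows from \eqref{eq:holder}.

Let $K$ be the first $2m$ qubits of $A$. Discard fewer than $n_0$ others, so that (Q) applies to the rest, $A'$. Take $u=10m+3$, identify the index set in (Q) with a finite field, and embed the basis labels $v$ of $K$ in that field. The seed is a pair $(j_0,j_1)$ of field elements, and we apply $\sum_v\ket v\!\bra v\ox W_{j_0+vj_1}$.

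After $A'$ is traced out, the $(v,v')$ block of the state is $\Tr_{A'}(W\rho_{vv'})$, where $\rho_{vv'}=\bra v\rho\ket{v'}$ and $W=W_{j_0+v'j_1}^\dagger W_{j_0+vj_1}$. For $v\ne v'$ the two indices are independent and uniform, so \eqref{eq:bias} applies with $\kappa=2^{-u}$. By polarization, $\rho_{vv'}=\frac12\sum_{p=0}^3\mathrm i^{-p}\omega_p$, where $\omega_p$ is the compression of $\rho$ to the vector $(\ket v+\mathrm i^p\ket{v'})/\sqrt2$. Each $\omega_p$ is a state of deficiency at most $2n-bm$, and $N\ge2^{n-2m-n_0}$. The off-diagonal blocks therefore have expected total trace norm at most
\[
2^{4m+1}\big(2^{-u}+2^{4m+2n_0-bm}\big)^{1/2}\le2^{-m}
\]
for large $b$. Finally, map the standard basis of $K$ to the Bell basis of $m$ pairs and keep one qubit of each pair. This takes the block-diagonal part exactly to $\pi\ox\rho^E$. The seed has $2b_0u\le bm$ bits.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:split}]
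We first halve a register with an even number $n$ of qubits, using pairwise complementary subsystems in the sense of~\cite{Petz}. Label its basis by $\mathbb F^2$, where $|\mathbb F|=2^{n/2}$. Choose $L=2^{4\la+5}$ elements $\theta\ne1$ of $\mathbb F$, and for each of them apply the permutation
\[
\ket{v+\theta v',\ \theta v+v'}\mapsto\ket{v,v'}.
\]
It is well defined because $1+\theta^2\ne0$. Let $A_\theta$ be the subsystem that becomes the first register. Its operators are spanned by the Pauli operators whose shift label and phase label both lie in the line $\mathbb F\cdot(1,\theta)$. Distinct lines meet only in $0$. Thus, if $\mathcal E_{\theta'}$ is the normalized trace over the complement of $A_{\theta'}$, then $\mathcal E_{\theta'}(T)=\tau_AT$ for all $T$ on $A_\theta E$ and $\theta'\ne\theta$.

Suppose $\Delta(A|E)\le D$, let $\ket\psi$ be a purification, and put $\mu=2^{-D/2}/L$. Let $T_\theta$ be a $\mu$-test on $A_\theta E$ with the largest expectation $\beta_\theta$. For $\theta\ne\theta'$,
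\[
\tau_A(T_{\theta'}T_\theta T_{\theta'})=\tau_A\big(T_{\theta'}\,\mathcal E_{\theta'}(T_\theta)\,T_{\theta'}\big)\le\mu^2 .
\]
By \eqref{eq:def}, $\|T_\theta T_{\theta'}\psi\|^2\le2^D\mu^2=L^{-2}$. Expanding the square gives $\|\bE_\theta T_\theta\psi\|^2\le2/L$, so $\bE_\theta\beta_\theta\le(2/L)^{1/2}$. Apply \eqref{eq:smooth} for each $\theta$. Up to an average error of $2(2/L)^{1/4}=2^{-\la}$, the deficiency of $A_\theta$ is at most $D/2+\log L\le D/2+9\la$.

If $n$ is odd, we first move one qubit to $A_0$, losing at most two bits of entropy. One halving thus uses at most $9\la$ seed bits and takes entropy $k$ to at least $k/2-10\la$. Repeat this $i$ times, each time on the smoothed state and with the earlier seeds included in $E$. The errors add, and the final entropy is at least $2^{-i}k-20\la$. Every field has more than $L$ elements, because $2^{-i}n\ge20\la$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:dual}]
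Let $\ket\psi^{AEB}$ be a purification. Adjoining a pure ancilla, we may assume $|E|\ge|A||B|$. For vectors in $AEB$ put $\|\chi\|_E=2^{\Delta(A|E)_\chi/2}$ and $\|\chi\|_B=2^{\Delta(A|B)_\chi/2}$. These are norms by \eqref{eq:def}, and they are dual to each other up to scale:
\begin{equation}\label{eq:dualnorm}
\max_{\|\chi\|_E\le1}|\langle\chi|\phi\rangle|
=\max_{\Tr\sigma=1}\big\|(\pi^A\ox\sigma^E)^{1/2}(\phi^{AE})^{1/2}\big\|_1=2^{-n}\|\phi\|_B .
\end{equation}
The first equality holds because, as matrices from $B$ to $AE$, the vectors with $\|\chi\|_E\le1$ are the products of $(\pi^A\ox\sigma)^{1/2}$ with contractions. The second is the duality $H_{\max}(A|E)=-\Hmin(A|B)$ for pure states, with the fidelity formula for $H_{\max}$~\cite{KRS}.

Let $\psi_1$ be the point of the convex set $\{\|\chi\|_E\le2^{k/2}\}$ nearest to $\psi$ in Euclidean distance, and let $\psi_2=\psi-\psi_1$. Then $\operatorname{Re}\langle\psi_2|\chi\rangle\le\operatorname{Re}\langle\psi_2|\psi_1\rangle$ throughout the set. Taking $\chi=0$ shows that $\|\psi_1\|^2+\|\psi_2\|^2\le1$. Maximizing over $\chi$ and using \eqref{eq:dualnorm} shows that $2^{k/2-n}\|\psi_2\|_B\le1$. Hence
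\[
\Delta(A|E)_{\psi_1}\le k,\qquad\Delta(A|B)_{\psi_2}\le2n-k .
\]
The decoupler therefore works on $\psi_2$ with side information $B$. Apply $U_j$ to all three vectors, and let $\ep_j=\|\psi_2^{OB}-\pi^O\ox\psi_2^B\|_1$. Then $\bE_j\ep_j\le\ep_0:=2^{-4\la-8}$.

Fix $j$. By Uhlmann's theorem and the Powers--St\o rmer inequality, $\pi^O\ox\psi_2^B$ has a purification $\xi\in AEB$ with $\|\xi-\psi_2\|^2\le\ep_j$. It has the form $\ket\xi=V\ket\Phi^{O\hat O}\ket\zeta^{\hat BB}$, for a maximally entangled $\Phi$ and an isometry $V:\hat O\hat B\to A'E$. The projection $\Pi=V(\Phi^{O\hat O}\ox1^{\hat B})V^\dagger$ acts on $AE$ and fixes $\xi$.

If $O$ is measured, let $\mathcal E$ be dephasing of $O$ and put $w=m$. If $O$ is discarded, let $\mathcal E=1^O\ox\tau_O$ and put $w=2m$. In both cases the formula for $\Pi$ gives $\mathcal E(\Pi)\le2^{-w}$. Put $\mu=2^{w-D}\ep_0$, and take any $\mu$-test for $A'$ given the remaining side information. In the measured case we may dephase it on $O$ without changing its expectation. It is then an operator $T$ on $AE$ with $0\le T\le1$, $\mathcal E(T)=T$ and $\tau_AT\le\mu$, and its expectation is $\bra\psi T\ket\psi$. We have
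\[
\tau_A(T\Pi T)=\tau_A\big(T\mathcal E(\Pi)T\big)\le2^{-w}\mu .
\]
By \eqref{eq:def}, $\|\Pi T\psi\|^2\le2^{D-w}\mu=\ep_0$. Similarly $\|T\psi_1\|^2\le2^k\mu\le\ep_0$, since $D\ge k+w$. Consequently
\[
\bra\psi T\ket\psi=\bra\psi T\ket{\psi_1}+\bra\psi T\Pi\ket\xi+\bra\psi T\ket{\psi_2-\xi}\le2\sqrt{\ep_0}+\sqrt{\ep_j}.
\]
Apply \eqref{eq:smooth} for each $j$. The deficiency is at most $\log(1/\mu)\le D-w+12\la$, up to an average error of at most $2(3\sqrt{\ep_0})^{1/2}\le2^{-\la}$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:private}]
Write $A=KA'$, where $K$ has $m'\in\{m,m+1\}$ qubits and $n-m'$ is even. Take the permutations of (P) on $A'$ with $u=10m+1$, indexed by a field as in the proof of Lemma~\ref{lem:short}. Apply $\sum_v\ket v\!\bra v\ox P_{j_0+vj_1}$, followed by Hadamard gates on $K$. Suppose that, after $A'$ is measured and before the Hadamard gates, the state were block diagonal on $K$. Then the outcome on $K$ would be exactly uniform and independent of everything else. It therefore suffices to bound the expected total trace norm of the off-diagonal blocks by $2^{-m}$.

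Purify the initial state as $\sum_a\ket a^A\ket{\psi_a}^{EB}$, and put $\beta_a=\psi_a^B$, $p_a=\Tr\beta_a$ and $\rho_{aa'}=\bra a\rho^{AE}\ket{a'}$. Uhlmann's theorem gives $\|\rho_{aa'}\|_1=\|\sqrt{\beta_a}\sqrt{\beta_{a'}}\|_1$. With $g(a,a')=\Tr\sqrt{\beta_a}\sqrt{\beta_{a'}}$, H\"older's inequality then yields
\begin{equation}\label{eq:aff}
g(a,a')\le\|\rho_{aa'}\|_1\le(p_ap_{a'})^{1/4}g(a,a')^{1/2}.
\end{equation}
Fix $v\ne v'$ and let $P=P_{j_0+v'j_1}^{-1}P_{j_0+vj_1}$. After $A'$ is measured, the $(v,v')$ block has trace norm
\[
N_{vv'}=\sum_z\|\rho_{(v,z),(v',Pz)}\|_1\le\Big(\sum_zg\big((v,z),(v',Pz)\big)\Big)^{1/2},
\]
by \eqref{eq:aff} and the Cauchy--Schwarz inequality. The two factors of $P$ are independent, so $\bE P$ is within $2^{-u}$ in operator norm of the matrix with all entries $2^{m'-n}$. Moreover $g$ is the Hilbert--Schmidt inner product of the operators $\sqrt{\beta_a}$, whose squared norms sum to at most one. Thus
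\[
\bE N_{vv'}^2\le2^{-u}+2^{m'-n}\sum_{a,a'}g(a,a').
\]
By \eqref{eq:aff}, \eqref{eq:holder} and the Cauchy--Schwarz inequality, the last sum is at most
\[
\sum_{a,a'}\|\tilde\rho_{aa'}\|_2\le2^n\|\tilde\rho\|_2\le2^{n-bm/2}.
\]
Since $m'\le2m$, the off-diagonal blocks contribute at most $2^{4m}(2^{-u}+2^{2m-bm/2})^{1/2}\le2^{-m}$ when $b\ge26$. The seed has $2b_0u\le bm$ bits for large $b$.
\end{proof}

\end{document}
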